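# Information inequalities for the distance to monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the cube $[n]^d$ with a product distribution has a distance $\varepsilon$ to monotonicity and $d$ axis-parallel distances $\varepsilon_1,\dots,\varepsilon_d$. We ask which tuples of distances can occur. For boolean functions we determine the answer up to closure: the only nontrivial constraint is $\sum_i\log_2(1+\varepsilon_i/\varepsilon)\ge 1$. This gives the optimal constant of dimension reduction in every dimension, for boolean functions and for the $L_1$ distance. For real functions under the Hamming distance, it lowers the best known constant from $4$ to $2/\ln 2$. We also show that distances along sets of directions satisfy Shearer's entropy inequality up to an absolute constant, although they can be polynomially far from every entropy function.

*Keywords:* Property testing; Monotonicity; Dimension reduction; Shearer's inequality

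## 1. Introduction

A property tester reads a few values of a function $f$ and decides whether $f$ has a given property or is far from all functions that have it. Distance is measured with a distribution $\mathcal D$ on the domain, by $\mathrm{dist}(f,g)=\Pr_{\mathcal D}[f\ne g]$. In this paper the domain is $[n]^d$, the distribution is a product $\mathcal D_1\times\cdots\times\mathcal D_d$, and the property is monotonicity.

Many monotonicity testers examine $f$ on a random axis-parallel line. Their analysis compares the distance $\varepsilon$ of $f$ to monotonicity with the numbers $\varepsilon_i$, where $\varepsilon_i$ is the expected distance on a line in direction $i$. Such a comparison is called *dimension reduction*. Ailon and Chazelle [1], improving on Halevy and Kushilevitz [11], proved $\varepsilon\le2^{d+1}\sum\varepsilon_i$. They used it to bound the query complexity in terms of the entropy of $\mathcal D$.

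Their argument attaches two numbers to each direction: an entropy, which is the cost of testing there, and a distance, which is the benefit. Entropies obey exact laws. We ask for the laws obeyed by the distances. *Which tuples $(\varepsilon,\varepsilon_1,\dots,\varepsilon_d)$ occur, and to what extent do distances to monotonicity behave like entropies?*

Earlier work gives linear bounds. Dodis et al. [7] proved $\varepsilon\le2\sum\varepsilon_i$ for boolean functions under the uniform distribution $\mathcal U$. This transfers to the $L_1$ distance by the work of Berman, Raskhodnikova and Yaroslavtsev [2]. Chakrabarty, Dixit, Jha and Seshadhri [5, Theorem 1.8] removed the exponential factor of [1], proving $\varepsilon\le4\sum\varepsilon_i$ for all real functions and product distributions. To our knowledge, $2$ and $4$ are the best constants known for general $n$. Directed isoperimetric inequalities [3,12] strengthen these bounds in a different way, with unspecified constants.

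Our main result answers the first question for boolean functions.

**Theorem 1.** *Let $\mathcal D$ be a product distribution on $[n]^d$, and let $f$ be a boolean function with $\varepsilon>0$. Then*
$$\sum_{i=1}^d\log_2\Big(1+\frac{\varepsilon_i}{\varepsilon}\Big)\ \ge\ 1. \tag{1}$$
*Conversely, every tuple satisfying $0<\varepsilon\le1/2$, $0\le\varepsilon_i\le\varepsilon$ and (1) is a limit, as $n\to\infty$, of the distance tuples of boolean functions on $([n]^d,\mathcal U)$.*

The conditions $\varepsilon_i\le\varepsilon\le1/2$ hold for every boolean function, so the description is complete. Each direction supplies at most one bit in (1), and together they must supply at least one. By concavity, a random axis-parallel line has expected distance at least $(2^{1/d}-1)\varepsilon$, and this is optimal for every $d$. Hence the best dimension-free constant in $\varepsilon\le C\sum\varepsilon_i$ is $C=1/\ln2=1.442\ldots$

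**Theorem 2.** *Let $f$ be a real function with $\varepsilon>0$, under a product distribution.*

(a) *If all distances are measured by $\mathbf E|f-g|$, then (1) holds unchanged.*

(b) *For the Hamming distance, $\sum_i\log_2(1+2\varepsilon_i/\varepsilon)\ge1$. In particular, $\varepsilon\le\frac2{\ln2}\sum\varepsilon_i<2.886\sum\varepsilon_i$.*

(c) *The constant $2/\ln 2$ in (b) cannot be replaced by $1.872$.*

Thus dimension reduction is strictly more costly for real functions than for boolean ones. We do not determine the optimal constant in (b). The effect of Theorems 1 and 2 on the testers of [1,5] is a constant factor in query complexity.

For the second question, let $\varepsilon_S$ be the distance to the functions that are monotone in all directions of $S\subseteq[d]$. A *fractional cover* is a family of weights $w_S\ge0$ with $\sum_{S\ni i}w_S\ge1$ for all $i$. Shearer's inequality [6] says that $H(X)\le\sum w_SH(X_S)$ for every discrete random vector $X$. An inequality for partitions extends to fractional covers by rounding, but rounding loses a factor of order $\log d$. We show that no such loss is needed.

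**Theorem 3.** *For every product distribution and every fractional cover, $\varepsilon\le2\sum_Sw_S\varepsilon_S$ if $f$ is boolean, and $\varepsilon\le4\sum_Sw_S\varepsilon_S$ if $f$ is real valued.*

Shearer's inequality follows from the submodularity of entropy. Theorem 3 has no explanation of this kind, even an approximate one.

**Theorem 4.** *Let $k\ge3$ be odd and $d=k(k+2)$. There is a boolean function on $(\{0,1\}^d,\mathcal U)$ with the following property. If $\rho$ is a nondecreasing submodular function and $\varepsilon_S\le\rho(S)\le C\varepsilon_S$ for all $S$, then $C\ge\sqrt k/4=\Omega(d^{1/4})$.*

As in [5], the proof of Theorem 1 adds one direction at a time, comparing $f$ with the nearest function that is monotone in the new direction. Where [5] tracks a matching, we track a concave potential of the isotonic regression of $f$, and we change the potential at each step. Induction with a one-variable potential is familiar from isoperimetry in product spaces [4]. The passage to real functions uses a form of the boolean decomposition of Black, Kalemaj and Raskhodnikova [3]. Theorem 3 goes through the $L_2$ distance, for which directed Poincaré inequalities were proved by Ferreira Pinto [9] and by Fei and Ferreira Pinto [8].

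Section 2 collects definitions and facts on isotonic regression. Sections 3 and 4 prove the two halves of Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Theorems 3 and 4. Two lemmas are deferred to Sections 7 and 8, and Section 9 lists open problems.

## 2. Preliminaries

Probabilities, expectations, the inner product $\langle u,v\rangle=\mathbf E[uv]$ and its norm all refer to $\mathcal D$. We write $\mathbf E[u;A]$ for the integral of $u$ over the set $A$.

**Definition 5.** For $S\subseteq[d]$, write $x\le_Sy$ if $x\le y$ and $x_i=y_i$ for all $i\notin S$. Let $K_S$ be the convex cone of real functions that are monotone with respect to $\le_S$, and let $\varepsilon_S(f)=\min_{g\in K_S}\Pr[f\ne g]$. Thus $\varepsilon_i=\varepsilon_{\{i\}}$ and $\varepsilon=\varepsilon_{[d]}$. A pair $x\le_Sy$ with $f(x)>f(y)$ is *$S$-violating*.

Clearly $K_S\cap K_T=K_{S\cup T}$. A monotone function on a subset of a finite poset extends to the whole poset. Therefore $\varepsilon_S$ is the least probability of a set meeting every $S$-violating pair (see [10]).

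In particular, we may delete the values of probability zero from each factor, and assume that every point has positive probability. The proofs of our inequalities never use that the factors are chains, so they apply to any product of finite posets.

**Definition 6.** The *isotonic regression* $P_Su$ is the point of $K_S$ nearest to $u$ in the norm $\|\cdot\|$.

The next lemma collects standard facts (see [13]) and their immediate consequences. Part (iii) is the only place where our inequalities use independence.

**Lemma 7.** *Let $m=P_Su$.*

(i) *If $L$ is a level set of $m$ and $\varphi\in K_S$, then $\mathbf E[(u-m)\varphi;L]\le0$. Consequently $\langle u-m,\varphi\rangle\le0$, and $\langle u-m,\chi(m)\rangle=0$ for every $\chi:\mathbb R\to\mathbb R$.*

(ii) *If $u\le v$, then $P_Su\le P_Sv$.*

(iii) *If $u\in K_T$, then $m\in K_{S\cup T}$.*

(iv) *If $u$ is boolean, then $0\le m\le1$ and $\varepsilon_S(u)=\mathbf E\min(m,1-m)$. This distance is attained by $\mathbf 1[m>1/2]$.*

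**Proof.** (i) For small $t>0$, the function $m+t\varphi\mathbf 1_L$ lies in $K_S$. Differentiating its squared distance from $u$ at $t=0$ gives the first claim. Summing over $L$ gives the second, and taking $\varphi=\pm1$ gives the third.

(ii) Let $m'=P_Sv$ and $w=\max(m-m',0)$. Both $m-w=\min(m,m')$ and $m'+w=\max(m,m')$ lie in $K_S$. Optimality of $m$ and $m'$ gives $\langle u-m,w\rangle\ge0\ge\langle v-m',w\rangle$. Hence $\|w\|^2=\langle m-m',w\rangle\le\langle u-v,w\rangle\le0$.

(iii) The operator $P_S$ acts separately on the subcubes obtained by fixing the coordinates outside $S$. Since $\mathcal D$ is a product, it acts on all of them by the same map. Raising a fixed coordinate in $T\setminus S$ can only raise the restriction of $u$. By (ii), it can only raise the restriction of $m$.

(iv) The bounds on $m$ follow from (ii). Rounding a member of $K_S$ to $\{0,1\}$ does not increase its Hamming distance from $u$, so it suffices to consider boolean $h\in K_S$. By (i),
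$$\Pr[u\ne h]=\mathbf E[u+h-2uh]\ge\mathbf E[m+h-2mh]\ge\mathbf E\min(m,1-m).$$
Both inequalities are equalities for $h=\mathbf 1[m>1/2]$. □

**Definition 8.** For $a>0$, an *$a$-potential* is a concave function $\Phi$ on $[0,1]$ with $\Phi(t)=\Phi(1-t)$ and $0\le\Phi(t)\le a\min(t,1-t)$. A *potential* is an $a$-potential for some $a$.

We write $\Phi'$ for the average of the two one-sided derivatives, or for the only one at an endpoint. It is finite and nonincreasing, and it satisfies $\Phi'(1-t)=-\Phi'(t)$ and
$$\Phi(q)\le\Phi(t)+(q-t)\Phi'(t)\qquad(q,t\in[0,1]). \tag{2}$$

The following lemma bounds the loss of potential when a function is edited. Its proof is in Section 7.

**Lemma 9.** *Let $\Phi$ be a potential, let $f$ and $h$ be boolean, and let $m=P_Sh$. Then*
$$\mathbf E\,\Phi(m)\le\mathbf E\,\Phi(P_Sf)+\mathbf E\Big[\frac{\Phi(m)}m;\,h>f\Big]+\mathbf E\Big[\frac{\Phi(m)}{1-m};\,h<f\Big].$$

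The denominators do not vanish on the indicated sets, because $m$ equals the average of $h$ on each of its level sets.

## 3. The inequality for boolean functions on $([n]^d,\mathcal D)$

Put $\gamma(a)=1-a+\ln a\le0$. From $az\ge1+\ln(az)$ we get
$$a(z-1)\ge\gamma(a)+\ln z\qquad(a,z>0). \tag{3}$$
The next lemma adds new directions at a price of $a$ per unit of distance.

**Lemma 10.** *For every $a$-potential $\Phi$ there is a potential $\Phi^+\le\Phi$ with the following properties.*

(a) *For all boolean $f$ and all $S,T\subseteq[d]$,*
$$\mathbf E\,\Phi^+(P_{S\cup T}f)\le\mathbf E\,\Phi(P_Sf)+a\,\varepsilon_T(f).$$

(b) *If $\Phi(q)\ge q(c-\ln q)$ on $[1/2,1]$, then $\Phi^+(q)\ge q(c+\gamma(a)-\ln q)$ on $[1/2,1]$.*

**Proof.** We flatten those tangents of $\Phi$ that are too steep. For $t\ge1/2$ set
$$\sigma(t)=\max\Big\{\Phi'(t),\ \frac{\Phi(t)}t-a\Big\},\qquad\sigma(1-t)=-\sigma(t).$$
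Both terms of the maximum are nonpositive and nonincreasing on $[1/2,1]$, and $\sigma(1/2)=0$. So $\sigma$ is well defined and nonincreasing on $[0,1]$. Define
$$\ell_t(q)=\Phi(t)+(q-t)\sigma(t),\qquad\Phi^+(q)=\inf_{0\le t\le1}\ell_t(q).$$
Note that $\ell_{1-t}(q)=\ell_t(1-q)$. We claim that
$$0\le\ell_t(0)\le at,\qquad0\le\ell_t(1)\le a(1-t). \tag{4}$$
By symmetry we may take $t\ge1/2$. The bounds on $\ell_t(0)$ follow from $\Phi(t)/t-a\le\sigma(t)\le0$. From $\Phi'(t)\le\sigma(t)\le0$ and (2) we get $0=\Phi(1)\le\ell_t(1)\le\Phi(t)\le a(1-t)$. This proves (4).

The function $\Phi^+$ is concave and symmetric, and it is nonnegative by (4). Also $\Phi^+(q)\le\ell_q(q)=\Phi(q)$. Thus it is a potential.

We prove (a). Let $h\in K_T$ be boolean with $\Pr[f\ne h]=\varepsilon_T(f)$, and let $m=P_Sh$. By Lemma 7(iii), $m\in K_{S\cup T}$, and so $-\sigma(m)\in K_{S\cup T}$. Lemma 7(i) now gives
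$$\mathbf E\,\Phi^+(P_{S\cup T}f)\le\mathbf E\,\ell_m(P_{S\cup T}f)\le\mathbf E\,\ell_m(f)=\mathbf E\,\Phi(m)+\mathbf E[(f-h)\sigma(m)].$$
The last step uses $\langle h-m,\sigma(m)\rangle=0$. By Lemma 9, the right side is at most
$$\mathbf E\,\Phi(P_Sf)+\mathbf E\Big[\frac{\Phi(m)}m-\sigma(m);\,h>f\Big]+\mathbf E\Big[\frac{\Phi(m)}{1-m}+\sigma(m);\,h<f\Big].$$
The two integrands are $\ell_m(0)/m$ and $\ell_m(1)/(1-m)$. Both are at most $a$ by (4), and (a) follows.

For (b), fix $q\ge1/2$. If $t<1/2$, then $\ell_t$ is nondecreasing, so $\ell_t(q)\ge\ell_t(1-q)=\ell_{1-t}(q)$. It therefore suffices to bound $\ell_t(q)$ for $t\ge1/2$. If $\sigma(t)=\Phi'(t)$, then $\ell_t(q)\ge\Phi(q)$ by (2), which is enough because $\gamma(a)\le0$. Otherwise, by (3),
$$\frac{\ell_t(q)}q=\frac{\Phi(t)}t+a\Big(\frac tq-1\Big)\ge c-\ln t+\gamma(a)+\ln\frac tq=c+\gamma(a)-\ln q.\qquad\square$$

We now prove (1). Set $a_i=\varepsilon/(\varepsilon+\varepsilon_i)$, and number the directions so that $a_1$ is the smallest. Let $\Phi_1(t)=a_1\min(t,1-t)$. For $j=2,\dots,d$, obtain $\Phi_j$ from $\Phi_{j-1}$ by Lemma 10 with $a=a_j$. This is allowed because $\Phi_{j-1}\le\Phi_1$ and $a_1\le a_j$.

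By Lemma 7(iv), $\mathbf E\,\Phi_1(P_{\{1\}}f)=a_1\varepsilon_1$. By (3), $\Phi_1(q)\ge q(\gamma(a_1)-\ln q)$ on $[1/2,1]$. Induction gives
$$\mathbf E\,\Phi_d(P_{[d]}f)\le\sum_ia_i\varepsilon_i,\qquad2\Phi_d(1/2)\ge\ln2+\sum_i\gamma(a_i).$$
Concavity gives $\Phi_d(t)\ge2\Phi_d(1/2)\min(t,1-t)$. Using Lemma 7(iv) once more,
$$\varepsilon\Big(\ln2+\sum_i(1-a_i+\ln a_i)\Big)\le\sum_ia_i\varepsilon_i=\varepsilon\sum_i(1-a_i).$$
Hence $\sum_i\ln(1/a_i)\ge\ln2$, which is (1). □

## 4. Matching examples on $([n]^d,\mathcal U)$

Let $(e,e_1,\dots,e_d)$ satisfy the conditions of Theorem 1. We first realize the ratios $e_i/e$ using distances to constant functions. We then repeat the pattern so often that a monotone function can do little better than a constant.

Choose $0\le r_i\le e_i/e$ with $\prod(1+r_i)=2$. Take independent bits $y_1,z_1,\dots,y_d,z_d$ with
$$\Pr[y_i=0]=\frac1{1+r_i},\qquad\Pr[z_i=1]=\eta_i\le\frac12,$$
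where $\eta_i$ will be chosen shortly. Let
$$F=\mathbf 1[y_1=\dots=y_d=0]\oplus z_1\oplus\dots\oplus z_d.$$
The first term is an unbiased bit, and therefore so is $F$.

Fix all bits except $y_i$ and $z_i$. With probability $(1+r_i)/2$, all the other $y_j$ vanish. In that case the less likely value of $F$ has probability $\eta_i+(1-2\eta_i)r_i/(1+r_i)$. Otherwise it has probability $\eta_i$. The average is
$$\eta_i+(1-2\eta_i)\,r_i/2.$$
As $\eta_i$ runs from $0$ to $1/2$, this runs from $r_i/2$ to $1/2$. We choose $\eta_i$ to make it equal to $e_i/(2e)$.

Now let $n=N^2$, and cut each axis into $N$ consecutive blocks of length $N$. This cuts the cube into $N^d$ cells. Label the positions in a block of axis $i$ with values of $(y_i,z_i)$, with frequencies within $1/N$ of their probabilities. Use the same labeling in every block of that axis. Call a cell *active* if its block on the first axis is among the last $\lceil2eN\rceil$. Let $f=F$ on active cells and $f=0$ elsewhere.

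Comparing $f$ with the zero function gives $\varepsilon\le e+o(1)$ as $N\to\infty$. The active part of any axis-parallel line is a final segment. Replacing $f$ there by its majority value makes the line monotone, so $\varepsilon_i\le e_i+o(1)$.

For the lower bounds, a monotone boolean function on a line is constant on all blocks but at most one. Hence $\varepsilon_i\ge e_i-o(1)$. Next, group the cells into diagonals in direction $(1,\dots,1)$. There are at most $dN^{d-1}$ diagonals, and a monotone boolean function is nonconstant on at most one cell of each. On every other active cell it disagrees with $f$ on a fraction at least $1/2-o(1)$. Hence $\varepsilon\ge e-o(1)$, and Theorem 1 is proved. □

## 5. The real valued case

Inequality (1) can be written as
$$\prod_i(\varepsilon+\varepsilon_i)^{1/d}\ge2^{1/d}\varepsilon, \tag{5}$$
a form that also holds when $\varepsilon=0$. The geometric mean is concave and homogeneous. Therefore the nonnegative tuples satisfying (5) form a convex cone.

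For part (a) of Theorem 2, we use the identity from [2]
$$\min_{g\in K_S}\mathbf E|f-g|=\int_{-\infty}^\infty\varepsilon_S(\mathbf 1[f>\theta])\,d\theta.$$
It holds for our distributions as well. The left side is at least the right, by thresholding $g$. Equality holds because the optimal sets $\{P_S\mathbf 1[f>\theta]>1/2\}$ are nested by Lemma 7(ii), so they are the superlevel sets of a single $g\in K_S$. Thus the tuple of $L_1$ distances is a nonnegative combination of boolean tuples, and it satisfies (5).

For part (b) we need the following version of the boolean decomposition of [3]. Section 8 gives a short proof that allows weights and treats all $S$ at once.

**Lemma 11.** *For every real function $f$ there are boolean functions $F_1,\dots,F_k$ on the same domain such that*
$$\sum_j\varepsilon(F_j)\ge\frac{\varepsilon(f)}2\qquad\text{and}\qquad\sum_j\varepsilon_S(F_j)\le\varepsilon_S(f)\quad\text{for all }S.$$

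The numbers $e=\sum_j\varepsilon(F_j)$ and $e_i=\sum_j\varepsilon_i(F_j)$ satisfy (5), and $e_i/e\le2\varepsilon_i/\varepsilon$. This proves the first inequality of (b). The second follows from $\ln(1+t)\le t$.

For part (c), let $s=1.1461\ldots$ be the positive root of $\exp(s)=s+2$, and let $p=s/d$. Each coordinate takes the value $0$ with probability $1-p$, and each of the values $1,\dots,k$ with probability $p/k$. Let $B_i$ be the set of points whose only nonzero coordinate is the $i$th. Define
$$f(x)=\begin{cases}1&x=0,\\-x_i&x\in B_i,\\0&\text{otherwise.}\end{cases}$$
In direction $i$, only the line through the origin contains a violating pair. So $\varepsilon_i\le\Pr(B_i)$, and $\sum\varepsilon_i\le s\exp(-s)+o(1)$ as $d,k\to\infty$.

Consider a set on which $f$ is monotone. If it contains the origin, it contains nothing else. Otherwise it contains at most one point of each $B_i$. Its probability is therefore at most
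$$\max\{\exp(-s),\ 1-(1+s)\exp(-s)\}+o(1).$$
The two terms are equal by the choice of $s$. Hence $\varepsilon\ge(1+s)\exp(-s)-o(1)$, and $\varepsilon/\sum\varepsilon_i\ge1+1/s-o(1)$. Since $1+1/s>1.872$, Theorem 2 is proved. □

## 6. The case of overlapping directions

Let $V_S(u)=\|u-P_Su\|^2$. We show that this quantity satisfies Shearer's inequality with no loss at all. For the cover by singletons on the uniform boolean cube, this is the directed Poincaré inequality of [8].

**Lemma 12.** *For every real $f$ and every fractional cover, $V_{[d]}(f)\le\sum_Sw_SV_S(f)$.*

**Proof.** We drop the braces on singletons and write $R_iu=u-P_iu$. By Lemma 7(i), $\langle R_iu,u\rangle=\|R_iu\|^2$, and $\langle R_iu,\varphi\rangle\le0$ for all $\varphi\in K_i$.

Suppose that a function $r$ satisfies $\langle r,\varphi\rangle\le0$ for all $\varphi\in K_S$. Since $\|v-\varphi\|^2\ge2\langle r,v-\varphi\rangle-\|r\|^2$, we have
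$$V_S(v)\ge2\langle r,v\rangle-\|r\|^2\quad\text{for every }v. \tag{6}$$

**Claim 13.** *For all $u,i,j$, we have $\langle R_iu,R_ju\rangle\ge0$.*

By Lemma 7(iii), $P_iP_ju\in K_j$. Projection onto a closed convex set does not increase distances, so
$$V_j(P_iu)\le\|P_iu-P_iP_ju\|^2\le\|R_ju\|^2.$$
On the other hand, (6) with $r=R_ju$ and $v=u-R_iu$ gives
$$V_j(P_iu)\ge\|R_ju\|^2-2\langle R_iu,R_ju\rangle.$$
The claim follows.

For $t>0$, let $u=u_t$ minimize $\|f-u\|^2+t\sum_iV_i(u)$. The squared distance to a closed convex set is differentiable, and the gradient of $V_i$ is $2R_iu$. Thus
$$f-u=\sum_ir_i,\qquad\text{where } r_i=tR_iu.$$
Put $r_S=\sum_{i\in S}r_i$ and $r=r_{[d]}$. Then $\langle r_S,u\rangle\ge0$, and $\|r_S\|^2\le\langle r_S,r\rangle$ by Claim 13. Applying (6) to $r_S$ gives
$$V_S(f)\ge2\langle r_S,u+r\rangle-\|r_S\|^2\ge\sum_{i\in S}\langle r_i,r\rangle.$$
Each term on the right is nonnegative, again by Claim 13. Therefore
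$$\sum_Sw_SV_S(f)\ge\sum_i\langle r_i,r\rangle=\|f-u_t\|^2.$$
Comparison with the zero function shows that $\|f-u_t\|^2+t\sum_iV_i(u_t)\le\|f\|^2$. So $u_t$ has a limit point as $t\to\infty$, and this point lies in $\bigcap_iK_i=K_{[d]}$. The lemma follows. □

If $f$ is boolean and $m=P_Sf$, then $V_S(f)=\mathbf E[m(1-m)]$ by Lemma 7(i). By Lemma 7(iv), $\varepsilon_S/2\le V_S(f)\le\varepsilon_S$. Lemma 12 now gives the boolean case of Theorem 3. Summing it over the functions of Lemma 11 gives the real case. □

We turn to Theorem 4. Write $k=2c+1$, and view a point of $\{0,1\}^d$ as a matrix with $k$ rows and $k+2$ columns. Define two families of sets:

- $A_i$ consists of the matrices in which every column has sum $c$, row $i$ has sum $c$, and the other rows have sum $c+1$.
- $Z_j$ consists of the matrices in which every row has sum $c+1$, column $j$ has sum $c+1$, and the other columns have sum $c$.

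Members of $A_i$ have $w=c(k+2)=k(c+1)-1$ ones, and members of $Z_j$ have $w+1$. The sets $A_i$ are nonempty: fill the columns in turn with $c$ ones each, running cyclically through the rows.

Let $f(x)=\mathbf 1[x\text{ has more than }w\text{ ones}]$, except that $f=1$ on every $A_i$ and $f=0$ on every $Z_j$. The violating pairs are exactly the pairs $x\in A_i$, $y\in Z_j$ that differ only in the entry $(i,j)$. By symmetry, every entry accounts for the same number $\beta2^d$ of these pairs.

A member of $A_i$ lies in $c+3$ violating pairs, and a member of $Z_j$ lies in $c+1$. Hence $\beta>0$ and
$$\Pr(A_i)=\frac{k+2}{c+3}\,\beta\le2\beta,\qquad\Pr(Z_j)=\frac k{c+1}\,\beta\le2\beta.$$
So $\rho(S)\le C\varepsilon_S\le2C\beta$ whenever $S$ is a row or a column. In contrast, let $\Pi$ consist of $k$ entries in distinct rows and columns. The $\Pi$-violating pairs are disjoint, so $\rho(\Pi)\ge\varepsilon_\Pi=k\beta$.

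Choose distinct columns $j_1,\dots,j_k$ uniformly at random, and let $\Pi=\{(i,j_i):i\in[k]\}$. Let $t=\lfloor\sqrt k\rfloor$, and let $Q$ be the union of the columns $j_1,\dots,j_t$. Submodularity gives $\rho(Q)\le2C\beta t$.

For $i>t$, consider the set $J=\{(i,j_1),\dots,(i,j_t),(i,j_i)\}$. Since $\rho(\emptyset)=0$ and $J$ lies in one row,
$$\sum_{b\in J}\big(\rho(J)-\rho(J\setminus\{b\})\big)\le\rho(J)\le2C\beta.$$
Given $J$, the entry $(i,j_i)$ is uniform in $J$, and the other entries of $J$ lie in $Q$. By submodularity, adding $(i,j_i)$ to $Q$ increases $\rho$ by at most $2C\beta/(t+1)$ in expectation. Therefore
$$k\beta\le\mathbf E\,\rho(\Pi\cup Q)\le2C\beta\Big(t+\frac k{t+1}\Big)\le4C\beta\sqrt k.$$
This proves Theorem 4. □

## 7. Proof of Lemma 9

Let $g=P_Sf$. Denote the values at $1$ and at $0$ of the tangent to $\Phi$ at $t$ by
$$A(t)=\Phi(t)+(1-t)\Phi'(t),\qquad B(t)=\Phi(t)-t\Phi'(t).$$
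Inequality (2) reads
$$qA(t)+(1-q)B(t)\ge\Phi(q). \tag{7}$$
In particular $A,B\ge0$. Also $A$ is nonincreasing, since for $s<t$,
$$A(t)\le\Phi(s)+(t-s)\Phi'(s)+(1-t)\Phi'(s)=A(s).$$

Define the nonnegative function
$$W=fA(g)+(1-f)B(g)=\Phi(g)+(f-g)\Phi'(g).$$
By Lemma 7(i), $\mathbf E\,W=\mathbf E\,\Phi(g)$. It therefore suffices to prove, for each level set $L=\{m=q\}$ with $\Phi(q)>0$, that
$$\frac{\mathbf E[W;L]}{\Phi(q)}\ge\Pr(L)-\frac{\Pr(L\cap\{h>f\})}q-\frac{\Pr(L\cap\{h<f\})}{1-q}. \tag{8}$$

Here $0<q<1$. Let $\theta=\min\{1,\ qA(g)/\Phi(q)\}$. Then $0\le\theta\le1$ and $-\theta\in K_S$. By definition, $A(g)\ge\Phi(q)\theta/q$. By (7) and $B\ge0$, we also have $B(g)\ge\Phi(q)(1-\theta)/(1-q)$. Thus
$$\begin{aligned}\frac W{\Phi(q)}&\ge\frac{f\theta}q+\frac{(1-f)(1-\theta)}{1-q}\\&\ge\frac{h\theta}q+\frac{(1-h)(1-\theta)}{1-q}-\frac{\mathbf 1[h>f]}q-\frac{\mathbf 1[h<f]}{1-q}.\end{aligned}$$
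The first two terms of the last line add up to
$$1+\frac{(h-q)(\theta-q)}{q(1-q)}.$$
Lemma 7(i), applied to $h$ with $\varphi=q-\theta$, gives $\mathbf E[(h-q)(\theta-q);L]\ge0$. Integrating over $L$ yields (8). □

## 8. Proof of Lemma 11

Only the order of the values of $f$ matters, so assume that they are $1,\dots,k$. For $j=1,\dots,k+1$ let
$$f_j=\mathbf 1[f\ge j],\qquad U_j=\{P_{[d]}f_j>1/2\}.$$
By Lemma 7, the sets $U_1\supseteq\dots\supseteq U_{k+1}$ are upward closed, and $\mathbf 1_{U_j}$ is a monotone function nearest to $f_j$. The set $U_1$ is the whole domain and $U_{k+1}$ is empty. Thus the sets $L_j=U_j\setminus U_{j+1}$ partition the domain, and the function $g$ that equals $j$ on $L_j$ is monotone.

Define $F_j^-$ and $F_j^+$ to be $0$ outside $U_j$ and $1$ on $U_{j+1}$. On $L_j$, let $F_j^-=f_j$ and $F_j^+=f_{j+1}$.

We compute the distances of these functions to monotonicity. Replacing an upward closed set $U$ by $(U\cap U_j)\cup U_{j+1}$ does not increase $\mathrm{dist}(F_j^\pm,\mathbf 1_U)$. So we may assume $U_{j+1}\subseteq U\subseteq U_j$. For such $U$, the difference
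$$\mathrm{dist}(f_j,\mathbf 1_U)-\mathrm{dist}(F_j^-,\mathbf 1_U)$$
does not depend on $U$. Hence $U=U_j$ is optimal for $F_j^-$. In the same way, $U=U_{j+1}$ is optimal for $F_j^+$. It follows that
$$\varepsilon(F_j^-)=\Pr(L_j\cap\{f<j\}),\qquad\varepsilon(F_j^+)=\Pr(L_j\cap\{f>j\}).$$
These $2k$ numbers add up to $\mathrm{dist}(f,g)\ge\varepsilon(f)$. Let $F_j$ be whichever of $F_j^-$ and $F_j^+$ has the larger distance. Then $\sum_j\varepsilon(F_j)\ge\varepsilon(f)/2$.

Finally, let $x\le_Sy$ be a violating pair of $F_j$. Then $x\in U_j$ and $y\notin U_{j+1}$. So both points lie in $L_j$, and $f(x)>f(y)$. Consequently, if a set $B$ meets all $S$-violating pairs of $f$, then $B\cap L_j$ meets all those of $F_j$. The sets $L_j$ are disjoint, so $\sum_j\varepsilon_S(F_j)\le\varepsilon_S(f)$. □

## 9. Future work

(1) *Real functions:* The optimal constant for the Hamming distance lies between $1.872$ and $2.886$. Is the example of Section 5 extremal?

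(2) *Fractional covers:* For boolean functions, the optimal constant in Theorem 3 lies between $1/\ln2$ and $2$. We do not know whether overlapping sets can be worse than partitions.

(3) *All sets of directions:* Theorem 1 describes $d+1$ values of the function $S\mapsto\varepsilon_S$. A description of the whole function, even up to constant factors, remains open. By Theorem 4, it must allow functions that are far from submodular.
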